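# Metric Temporal Answer Set Programming with Horizon-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric extension of Answer Set Programming by Cabalar, Diéguez, Schaub and Schuhmann, a temporal operator is bounded either by a numeral or by the length of the trace. We ask which other dependencies between the bounds and the length of a finite trace preserve decidability. We give one criterion for entailment in the Metric logic of Here-and-There and another for the existence of stable models. Both use a rank defined by a subtractive Euclidean algorithm: entailment requires each bound to have bounded rank separately, whereas stable models require the bounds to have bounded rank jointly. The criteria are always necessary. They are sufficient whenever one can test if some admissible choice of length and bounds satisfies a given Presburger formula. For instance, with two symbolic bounds ranging between half the trace length and the whole, entailment is decidable but the existence of stable models is not.

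## 1 Introduction

Temporal problems in Answer Set Programming (ASP) are commonly solved without knowing the horizon in advance. A system such as *telingo* (Cabalar et al. 2019) tries longer and longer traces until it finds a stable model. Cabalar et al. (2020) added deadlines to this setting through the Metric logic of Here-and-There (MHT) and its non-monotonic extension, Metric Equilibrium Logic (MEL). Their operators take two kinds of bound. A numeral stays fixed as the horizon grows, while the constant $\ell$ denotes the horizon itself.

Many deadlines lie between these extremes. We may want every fault to be repaired within half the duration of the plan:

$$\square(\mathit{fault}\to\Diamond_{\lceil \ell/2\rceil}\,\mathit{repair}).$$

We may also leave a deadline open and only require that it be at least $\ell/2$. The two translations of Cabalar et al. (2020) unfold a bound one step at a time, so they do not turn such a formula into a single temporal formula for all horizons. This raises the question: *how may the bounds depend on the horizon if reasoning is to remain decidable?*

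We answer it for finite traces, under a mild effectiveness assumption on the decidable side. The answers for MHT and MEL differ. A long deadline changes its truth value only a few times along a trace, so a single interpretation can pass little information through it. A recursive rule, however, consults the deadline again at each step of a derivation. In this way, stability can force two distant parts of a trace to agree position by position. Whether this suffices to simulate a computation depends on the arithmetic of all the bounds together.

For example, consider the bounds $\lceil\alpha\ell\rceil$ and $\lceil\beta\ell\rceil$, where $\alpha$ and $\beta$ are fixed positive computable reals. Entailment in MHT is always decidable. The existence of a stable model is undecidable exactly when $\alpha+\beta\le1$ and $\alpha/\beta$ is irrational.

All proofs are given in Appendix A.

## 2 Metric Equilibrium Logic with Symbolic Bounds

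Fix $k\ge1$ *symbolic bounds* $x_1,\dots,x_k$. Formulas are given by

$$\varphi::=a\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\circ\varphi\mid\varphi\,\mathsf U_b\,\varphi\mid\varphi\,\mathsf R_b\,\varphi\mid\bullet\varphi\mid\varphi\,\mathsf S_b\,\varphi\mid\varphi\,\mathsf T_b\,\varphi,$$

where $a$ is an atom and $b$ is a numeral, $\ell$, or some $x_j$. Without the $x_j$, this is the language of Cabalar et al. (2020).

A *setting* is a tuple $z=(\lambda,n_1,\dots,n_k)$ of positive integers. Under $z$, traces have length $\lambda$, the constant $\ell$ denotes $\lambda$, and $x_j$ denotes $n_j$. We write $[u..v]$ and $[u..v)$ for closed and half-open intervals of natural numbers.

An *HT-trace* $\langle\mathbf H,\mathbf T\rangle$ consists of sets of atoms $H_i\subseteq T_i$ for $i\in[0..\lambda)$. It is *total* if $\mathbf H=\mathbf T$. Satisfaction at position $i$ is classical for $\bot,\wedge,\vee$. The other clauses are as follows, where $b$ denotes $n$.

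1. An atom $a$ holds if $a\in H_i$.
2. $\varphi\to\psi$ holds if, in each of $\langle\mathbf H,\mathbf T\rangle$ and $\langle\mathbf T,\mathbf T\rangle$, either $\varphi$ fails at $i$ or $\psi$ holds at $i$.
3. $\circ\varphi$ holds if $i+1<\lambda$ and $\varphi$ holds at $i+1$.
4. $\varphi\,\mathsf U_b\,\psi$ holds if, for some $y\in[i..i+n)$ with $y<\lambda$, $\psi$ holds at $y$ and $\varphi$ holds throughout $[i..y)$.
5. $\varphi\,\mathsf R_b\,\psi$ holds if, for every such $y$, $\psi$ holds at $y$ or $\varphi$ holds somewhere in $[i..y)$.

The past operators $\bullet,\mathsf S_b,\mathsf T_b$ are the mirror images of $\circ,\mathsf U_b,\mathsf R_b$. We abbreviate $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\Diamond_b\varphi=\top\,\mathsf U_b\,\varphi$, $\square_b\varphi=\bot\,\mathsf R_b\,\varphi$ and $\widehat\circ\varphi=\circ\varphi\vee\neg{\circ}\top$. The past versions of the last three are $\blacklozenge_b$, $\blacksquare_b$ and $\widehat\bullet$. The subscript $\ell$ is omitted.

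A *model* of $\varphi$ satisfies it at position $0$. If $\langle\mathbf H,\mathbf T\rangle$ is a model, so is $\langle\mathbf T,\mathbf T\rangle$ (*persistence*), and the truth of a negation depends only on $\mathbf T$ (Cabalar et al. 2020). The trace $\mathbf T$ is a *stable model* if $\langle\mathbf T,\mathbf T\rangle$ is a model and no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\ne\mathbf T$ is one.

**Definition 1 (Regime).** A *regime* is a set $B$ of settings. It determines two problems.

- $\mathrm{Ent}(B)$: given $\varphi$ and $\psi$, is every model of $\varphi$ a model of $\psi$ under every $z\in B$?
- $\mathrm{Con}(B)$: given $\varphi$, does it have a stable model under some $z\in B$?

The regime is *testable* if it is decidable whether a given Presburger formula is satisfied by some member of $B$.

Every Presburger-definable regime is testable. Section 4 gives further examples.

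Our criteria rest on two ways of simplifying a setting. A small bound $s$ can be unfolded into next operators, at cost $s$. Alternatively, the trace can be laid over a copy of itself shifted by $s$, which shortens it by $s$.

**Definition 2 (Fold, depth and rank).** A *system* over a totally ordered abelian group is a pair $(L,S)$, where $L\ge0$ and $S$ is a finite set of positive elements. It is *terminal* if no element of $S$ is smaller than $L$. Otherwise, with $s=\min S$, its *fold* is

$$F(L,S)=\bigl(L-s,\ \{s\}\cup\{t-s\mid t\in S,\ t>s\}\bigr).$$

The *depth* $h(L,S)\in\mathbb N\cup\{\infty\}$ is the number of folds needed to reach a terminal system. Over the integers, the *rank* $\rho(L,S)$ is $0$ for terminal systems, and otherwise

$$\rho(L,S)=\min\bigl\{\,1+\rho(F(L,S)),\ \ s+\rho(L,S\setminus\{s\})\,\bigr\}.$$

We read a tuple $z=(\lambda,n_1,\dots,n_k)$ of natural numbers as the system $(\lambda,\{n_1,\dots,n_k\}\setminus\{0\})$. Induction gives $\rho(L,S)\le L$ and

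$$\rho(\lambda,\{n\})=\min\{n,\ \lceil\lambda/n\rceil-1\}.\tag{1}$$

A regime $B$ is *separately bounded* if $\max_j\rho(\lambda,\{n_j\})$ is bounded on $B$. It is *jointly bounded* if $\rho(z)$ is bounded on $B$.

**Theorem 1 (Dichotomy for MHT).** If a regime $B$ is not separately bounded, then $\mathrm{Ent}(B)$ is undecidable, even for $\psi=\bot$. If $B$ is separately bounded and testable, then $\mathrm{Ent}(B)$ is decidable.

**Theorem 2 (Dichotomy for MEL).** If a regime $B$ is not jointly bounded, then $\mathrm{Con}(B)$ is undecidable. If $B$ is jointly bounded and testable, then $\mathrm{Con}(B)$ is decidable.

For a single bound the two criteria coincide. By (1), both problems are decidable for $\lceil\ell/2\rceil$ and undecidable for $\lceil\sqrt\ell\,\rceil$.

Two bounds can interact. In the setting $(2N^2,N^2,N^2+N)$ with $N\ge2$, each bound has rank $1$. One fold produces $(N^2,\{N,N^2\})$ and thereby exposes the difference $N$, which is neither small nor comparable to the remaining length. The joint rank is $N$. This separates the two logics.

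**Corollary 1.** For $B=\{(\lambda,n_1,n_2)\mid\lambda/2\le n_1,n_2\le\lambda\}$, the problem $\mathrm{Ent}(B)$ is decidable and $\mathrm{Con}(B)$ is undecidable.

## 3 Folding and Copying

This section presents the ingredients of the two theorems.

**Decision procedures.** On the decidable side, we can describe all settings in which a formula has a model. For MHT, it is enough to guess the few positions at which a long deadline changes its truth value.

**Proposition 1.** Given $c\in\mathbb N$ and formulas $\varphi,\psi$, one can compute a Presburger formula defining the settings with $\max_j\rho(\lambda,\{n_j\})\le c$ under which some model of $\varphi$ is not a model of $\psi$.

Such a guess does not settle stability, since each competing $\mathbf H$ has its own change points. We use monadic second-order logic (MSO) instead. Let

$$\mathfrak A(z)=([0..\lambda),<,E_1,\dots,E_k),\qquad E_j=\{(i,i+n_j)\mid 0\le i<\lambda-n_j\}.$$

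**Proposition 2 (Folding).** Given $c\in\mathbb N$ and an MSO sentence $\Phi$, one can compute a Presburger formula defining the tuples $z\in\mathbb N_{>0}\times\mathbb N^k$ with $\rho(z)\le c$ and $\mathfrak A(z)\models\Phi$.

**Clusters and limits.** For the undecidable side, we must find room for a computation in every regime of unbounded rank. Call two group elements *adjacent* in $(L,S)$ if their distance belongs to $S$. A *cluster* is a finite nonempty set $V$ that is connected under adjacency and satisfies $\max V-\min V<L$.

**Lemma 1.** Let $(L,S)$ be a system with $L>0$ and depth $h$.

1. For every integer $m\le h$, some cluster has more than $m$ elements.
2. If $h$ is finite, every cluster has at most $2^h$ elements.

Small distances do not provide room, and we remove them by passing to a limit. A *form* is a linear map $\mathbb Z^{k+1}\to\mathbb Z$. We use $\lambda,n_1,\dots,n_k$ also for the coordinate forms. A sequence of settings $(z_N)$ is *regular* if, for every form $f$, the values $f(z_N)$ are eventually constant or tend to $+\infty$ or to $-\infty$. There are countably many forms, so every sequence has a regular subsequence by diagonalization.

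Given a regular sequence, let $\bar f$ be the class of $f$ modulo the eventually constant forms. These classes constitute a totally ordered abelian group, in which $\bar f>0$ means $f(z_N)\to+\infty$. The *limit* of the sequence is the system $(\bar\lambda,\{\bar n_1,\dots,\bar n_k\}\setminus\{0\})$.

**Lemma 2.** A regular sequence has bounded rank if and only if its limit has finite depth.

Deleting bounds creates no new clusters. Hence these two lemmas also show that every jointly bounded regime is separately bounded.

An *$m$-ladder* in a setting is a sequence of positions $i_0,\dots,i_m$ such that the blocks $[i_t..i_t+m]$ are pairwise disjoint subsets of $[0..\lambda)$ and each $i_{t+1}-i_t$ is one of $\pm n_1,\dots,\pm n_k$.

**Lemma 3.** If $B$ is not jointly bounded, then for every $m$ some setting in $B$ has an $m$-ladder.

**Copying by recursion.** It remains to move information from one block of a ladder to the next. A *direction* $\delta$ is $+j$ or $-j$ with $1\le j\le k$. Its displacement $n_\delta$ is $n_j$ or $-n_j$, respectively.

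Let $\mathcal A$ be a finite alphabet in which some atoms are designated as *claims*. A claim is written $p_{\delta,l}$, where $\delta$ is a direction and $l$ is a literal over $\mathcal A$. A trace $\mathbf T$ is *honest* if, whenever $p_{\delta,l}\in T_i$, the position $i+n_\delta$ exists and satisfies $l$.

The language has no operator that jumps by exactly $n_j$. Nevertheless, one recursive rule per claim enforces honesty. For each claim $p$, take a fresh atom $a_p$ and put

$$\beta_p=\begin{cases}\widehat\bullet a_p\wedge\square_{x_j}\bigl(\neg p\vee\bullet\blacklozenge_{x_j}(l\wedge a_p)\bigr)&\text{if }p=p_{-j,l},\\[2pt]\widehat\circ a_p\wedge\blacksquare_{x_j}\bigl(\neg p\vee\circ\Diamond_{x_j}(l\wedge a_p)\bigr)&\text{if }p=p_{+j,l}.\end{cases}$$

For a formula $\psi$ over $\mathcal A$, let $\Gamma(\psi)$ be the conjunction of

$$\neg\neg\psi,\qquad\square(b\vee\neg b)\ \text{ for }b\in\mathcal A,\qquad\square(\beta_p\to a_p)\wedge\square\neg\neg a_p\ \text{ for each claim }p.$$

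In the first case, the rule derives $a_p$ from left to right. Each step checks one more position for a false claim, and the derivation stops if it finds one. The constraint $\square\neg\neg a_p$ requires the derivation to reach the end of the trace.

**Proposition 3 (Copying).** Under every setting, $\mathbf T$ is a stable model of $\Gamma(\psi)$ if and only if every $a_p$ holds everywhere in $\mathbf T$ and the restriction of $\mathbf T$ to $\mathcal A$ is an honest total model of $\psi$.

In our reduction, $\psi$ has no symbolic bounds. They therefore occur only in the bodies of rules with atomic heads.

For numerals, Cabalar et al. (2020) obtain interval operators by iterating $\circ$ and $\bullet$. For symbolic bounds, such iteration changes the decidability frontier of MHT.

**Corollary 2.** Extend the language by $\circ^{x_j}$ and $\bullet^{x_j}$, denoting $n_j$-fold iteration. Then Theorem 2 remains true, and it also holds with $\mathrm{Ent}(B)$ in place of $\mathrm{Con}(B)$.

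## 4 Linear and Proportional Regimes

We now evaluate the criteria for two natural families.

**Linear constraints.** A Presburger-definable regime is effectively a finite union of *linear sets* $b+P$, where $b$ is a setting and $P=\mathbb Np_1+\dots+\mathbb Np_r$ with *periods* $p_i\in\mathbb N^{k+1}$ (Ginsburg and Spanier 1966). For each linear set, a known number of folds settles the question.

**Theorem 3.** Let $M$ be a positive integer bounding the first coordinates of the periods. Then $b+P$ is jointly bounded if and only if $h(u)<M$ for every $u\in P$. Consequently, given a Presburger formula defining a regime $B$, one can determine whether $\mathrm{Ent}(B)$ is decidable and whether $\mathrm{Con}(B)$ is decidable.

**Proportional bounds.** For positive reals $\alpha=(\alpha_1,\dots,\alpha_k)$, let

$$B_\alpha=\{(\lambda,\lceil\alpha_1\lambda\rceil,\dots,\lceil\alpha_k\lambda\rceil)\mid\lambda\ge1\}.$$

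**Theorem 4.** Fix positive computable reals $\alpha_1,\dots,\alpha_k$. Then $B_\alpha$ is testable and $\mathrm{Ent}(B_\alpha)$ is decidable. The problem $\mathrm{Con}(B_\alpha)$ is decidable if and only if the real system $(1,\{\alpha_1,\dots,\alpha_k\})$ has finite depth.

**Corollary 3.** For fixed positive computable proportions, the following hold.

1. If all ratios $\alpha_i/\alpha_j$ are rational, then $\mathrm{Con}(B_\alpha)$ is decidable.
2. For $k=2$, $\mathrm{Con}(B_\alpha)$ is undecidable if and only if $\alpha_1+\alpha_2\le1$ and $\alpha_1/\alpha_2$ is irrational.
3. Let $k\ge2$, let $\theta\in(0,1)$ satisfy $\theta+\dots+\theta^k=1$, and put $\alpha_j=1-\theta^j$. Then $\mathrm{Con}(B_\alpha)$ is undecidable, but it becomes decidable when any one bound is removed.

Thus the criterion for MHT inspects one bound at a time, while the criterion for MEL cannot be reduced to groups of any fixed size.

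## 5 Discussion

For testable regimes, we have determined exactly when horizon-dependent bounds preserve decidability of entailment and of the existence of stable models. The two frontiers differ because recursion recovers exact distances from mere deadlines.

Later work on metric ASP treats timed traces and general intervals (Becker et al. 2023), implementations (Becker et al. 2026), and reductions of arbitrary formulas to logic programs (Diéguez et al. 2026). The finite bounds there are given numerals. We know of no earlier classification of horizon-dependent bounds. Without metric operators, on infinite traces, passing from the monotonic logic to stable models raises the complexity from PSPACE to EXPSPACE (Bozzelli and Pearce 2015). Corollary 1 exhibits a gap in decidability. Using minimality to carry out a universal check is a familiar technique in ASP, and Proposition 3 is an instance of it.

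The closest classical work concerns parametric timed automata (Alur et al. 1993; André 2019) and parametric temporal logic (Alur et al. 2001). Undecidability with an unconstrained parameter is known from there, and the negative half of Theorem 1 adapts that style of counter encoding. The positive half uses the observation, central to Alur et al. (1996), that non-punctual operators change value slowly. Proportions also appear in logics that count how often a formula holds, with undecidability already for weak fragments (Bednarczyk and Michaliszyn 2020). Those logics constrain frequencies rather than deadlines.

The fold is the *fully subtractive algorithm*. It appears in circle percolation (Meester and Nowicki 1989), in extensions of the theorem of Fine and Wilf (1965) to several periods (Tijdeman and Zamboni 2003), and in the study of thin discrete planes (Berthé et al. 2013). Lemma 1 is a variant of the connectivity arguments in that literature. In particular, its first part uses the generation by translations described by Berthé et al. The threshold in Corollary 3(2) is that of Fine and Wilf, and the proportions in Corollary 3(3) generalize the known Tribonacci example.

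Proposition 2 is related to the stacking of time intervals by Ouaknine et al. (2009) and to periodicity results for MSO spectra (Fischer and Makowsky 2004). The alternative between decomposing a structure and finding a grid in it goes back to Seese (1991). Our contribution is to identify the rank that governs this alternative, to show that stable models can exploit it with deadlines alone, and to make the resulting criterion effective for linear constraints.

Our decision procedures pass through MSO, and we claim no elementary bound on their running time. The exact complexity of the decidable regimes remains open, as does the extension to timed traces.

## Appendix A Proofs

We use two standard facts about MSO.

**(F1)** For an MSO formula $\Psi(y_1,\dots,y_r)$ over $<$ with only first-order free variables, the set of $(\lambda,i_1,\dots,i_r)$ with $([0..\lambda),<)\models\Psi(i_1,\dots,i_r)$ is effectively Presburger-definable. This follows from the translation into finite automata (Büchi 1960), since the action of a run of unmarked positions is ultimately periodic in its length.

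**(F2)** An MSO sentence about the disjoint union of two structures, with a predicate distinguishing them, is effectively equivalent to a finite disjunction of statements "the first structure satisfies $\Phi_i$ and the second satisfies $\Psi_i$", where $\Phi_i,\Psi_i$ are MSO sentences (see Makowsky 2004).

We prove the results of Section 3 first and then derive the theorems.

**Proof of Proposition 1.** By (1), the rank condition says that each $j$ satisfies $n_j\le c$ or $\lambda\le(c+1)n_j$. Distinguish finitely many cases, and replace the bounds of value at most $c$ by numerals. Next apply the equivalences

$$\chi\,\mathsf U_x\,\eta\equiv(\chi\,\mathsf U\,\eta)\wedge\Diamond_x\eta,\qquad\chi\,\mathsf R_x\,\eta\equiv(\chi\,\mathsf R\,\eta)\vee\square_x\eta$$

and their mirror images. They follow by considering the first position at which $\eta$ holds or fails, respectively. Symbolic bounds now occur only on unary operators.

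For every subformula, introduce two set variables for its truth sets in $\langle\mathbf H,\mathbf T\rangle$ and $\langle\mathbf T,\mathbf T\rangle$. The required model exists if and only if these variables can be interpreted so that:

- the first set of each atom is contained in its second;
- the satisfaction clauses hold for all subformulas;
- $0$ belongs to the first set of $\varphi$ but not to that of $\psi$.

These conditions are first-order over $<$, apart from finitely many equations

$$Y=\{i\mid[i..i+n)\cap X\ne\emptyset\},\qquad\text{where }\lambda\le(c+1)n,\tag{2}$$

and their variants with both sets complemented or time reversed. The variants are treated in the same way as (2).

Divide $[0..\lambda)$ into the at most $c+1$ nonempty cells $[rn..(r+1)n)\cap[0..\lambda)$. For each cell meeting $X$, let $f_r$ and $l_r$ be its first and last element of $X$, and put $u_r=\max\{0,f_r-n+1\}$. The right side of (2) equals $\bigcup_r[u_r..l_r]$. Indeed, a position with a witness in cell $r$ lies in $[u_r..l_r]$. Conversely, a position in this interval has witness $f_r$ or $l_r$, because $l_r-f_r<n$.

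Distinguish cases according to the number of cells and those that meet $X$. Equation (2) then asserts the existence of boundedly many positions, namely the cell boundaries and the $f_r,l_r,u_r$. They are subject to a first-order condition over $<,X,Y$ and to Presburger constraints that mention no sets. Moving these position quantifiers outside the existential set quantifiers, we obtain a finite disjunction of conditions

$$\exists\vec y\ \bigl(\vartheta(z,\vec y)\ \text{ and }\ ([0..\lambda),<)\models\Psi(\vec y)\bigr),$$

with $\vartheta$ Presburger and $\Psi$ in MSO. Apply (F1). QED

**Proof of Proposition 2.** We use induction on $c$, simultaneously for all $\Phi$. For nonterminal $z$, let $s$ be its least positive bound. By the definition of rank, the required set is the union of the three sets treated below. All case distinctions are finite and Presburger-definable.

*Terminal tuples.* Each $E_j$ is equality or empty, according as $n_j=0$ or $n_j\ge\lambda$. Substitute these relations into $\Phi$ and apply (F1).

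*Nonterminal tuples with $s+\rho(z')\le c$,* where $z'$ replaces all bounds equal to $s$ by $0$. Fix the value $s\le c$ and the indices $j$ with $n_j=s$. Replace these $E_j$ in $\Phi$ by the first-order definition of the $s$-th successor. Apply the induction hypothesis for $c-s$ to $z'$.

*Nonterminal tuples whose fold has rank at most $c-1$.* Fix $Z=\{j\mid n_j=0\}$ and an index $e$ with $n_e=s$. Define $z'$ by $\lambda'=\lambda-s$, by $n'_j=n_j$ for $j\in Z\cup\{e\}$, and by $n'_j=n_j-s$ otherwise. This tuple represents the fold. Write $E'_j$ for the relations of $\mathfrak A(z')$.

In increasing order, the positions of $\mathfrak A(z)$ are of three kinds:

1. the positions $u\in[0..\lambda')$;
2. the *gap* $[\lambda'..s)$, of size $\max\{0,2s-\lambda\}$;
3. the positions $u+s$, where $u\in[0..\lambda')$ has no $E'_e$-successor.

Thus every position is uniquely named by its kind and an element of the disjoint union of $\mathfrak A(z')$ with the ordered gap. We omit the gap when it is empty. The valid names and their order are first-order definable in this union.

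For $v\in[0..\lambda')$, the name of $v+s$ is also definable. It is the $E'_e$-successor of $v$, of the first kind, if that successor exists. Otherwise it is $v$, of the third kind. Moreover,

$$E_e=\{(u,u+s)\mid u<\lambda'\},\qquad E_j=\{(u,v+s)\mid(u,v)\in E'_j\}\quad\text{for }j\notin Z\cup\{e\},$$

and $E_j$ is equality for $j\in Z$.

Replace each set variable of $\Phi$ by three set variables, one per kind, and split each first-order quantifier by kind. This gives an equivalent MSO sentence about the disjoint union. Apply (F2). The induction hypothesis for $c-1$ handles the sentences about $\mathfrak A(z')$, and (F1) handles those about the gap. QED

**Proof of Lemma 1.** For a nonterminal system, write $F(L,S)=(L-s,S')$.

For the first part, use induction on $m$, starting with the cluster $\{0\}$. Given a cluster $V'$ of the fold, put $V=V'\cup(V'+s)$. This set is strictly larger than $V'$, and its diameter is less than $L$. Each $v\in V'$ is adjacent to $v+s$. If $v,w\in V'$ satisfy $w-v=t-s$ with $t\in S$, then $v$ is adjacent to $w+s$, which is adjacent to $w$. So every edge of $V'$ gives a path in $V$, and $V$ is a cluster.

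For the second part, use induction on $h$. The clusters of a terminal system are singletons. Otherwise, take a cluster $V$ with at least two elements and translate it so that $\min V=0$. For $v\in V$, let $\pi(v)$ consist of those $w\in\{v,v-s\}$ with $0\le w<L-s$.

For every edge $\{v,v+t\}$ of $V$ with $t\in S$, we have $v\in\pi(v)$ and $v+t-s\in\pi(v+t)$. These two elements are equal or adjacent in the fold. Every vertex lies on an edge, so every $\pi(v)$ is nonempty. It is also connected, since $s\in S'$. Hence $V'=\bigcup_v\pi(v)$ is a cluster of the fold, and $V\subseteq V'\cup(V'+s)$. Therefore $|V|\le2|V'|\le2^h$. QED

**Proof of Lemma 2.** Identify forms whose values at $z_N$ eventually agree. Consider any pair $\Sigma=(L,S)$ consisting of a form and a finite set of forms, all eventually positive. For large $N$, evaluation gives an integer system $\Sigma_N$. Taking classes and deleting $0$ from the second component gives a system $\bar\Sigma$. We prove the assertion for all such $\Sigma$.

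Every comparison of two forms has an eventually constant outcome. So either $\Sigma_N$ is eventually terminal, or a fixed $s\in S$ eventually gives its minimum and is smaller than $L$. In the latter case, both $F\Sigma$ and $D\Sigma=(L,S\setminus\{s\})$ can be computed on forms, and they commute with evaluation for large $N$. There are four cases.

1. $\Sigma_N$ is eventually terminal. Then $\bar\Sigma$ is terminal.
2. $\bar s=0$. Then $\overline{F\Sigma}=\overline{D\Sigma}=\bar\Sigma$.
3. $0<\bar s<\bar L$. Then $\overline{F\Sigma}=F\bar\Sigma$.
4. $0<\bar s=\bar L$. Then $\bar\Sigma$ is terminal, and $\rho(\Sigma_N)\le1+(L-s)(z_N)$ is bounded.

Suppose $h(\bar\Sigma)$ is finite. We show that $\rho(\Sigma_N)$ is bounded by lexicographic induction on $(h(\bar\Sigma),|S|)$. Cases 1 and 4 are immediate. In case 2, pass to $D\Sigma$ at eventually constant cost. In case 3, pass to $F\Sigma$ at cost $1$.

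Conversely, we show by induction on $c$ that if $\rho(\Sigma_N)\le c$ for infinitely many $N$, then $h(\bar\Sigma)\le c$. Cases 1 and 4 are again immediate. Otherwise $c\ge1$, and the same option in the definition of rank attains the minimum for infinitely many of these $N$. If it is the fold, then $h(\overline{F\Sigma})\le c-1$, and case 2 or 3 gives the result. If it is deletion, then $s(z_N)\le c$ infinitely often. Hence $\bar s=0$ and $h(\bar\Sigma)=h(\overline{D\Sigma})\le c-1$. QED

**Proof of Lemma 3.** Choose a regular sequence in $B$ whose rank tends to infinity. By Lemmas 1 and 2, its limit has arbitrarily large clusters.

Any cluster $V$ of the limit can be represented by forms as follows. Fix a spanning tree and a representative of its root. Along each edge, add or subtract the appropriate coordinate form $n_j$. This gives forms $f_v$ with $\bar f_v=v$ such that neighbours in the tree differ by exactly some $\pm n_j$. By the definition of the order,

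$$|(f_v-f_w)(z_N)|\to\infty\ \text{ for }v\ne w,\qquad(\lambda-f_v+f_w)(z_N)\to+\infty\ \text{ for all }v,w.\tag{3}$$

The adjacency graph has degree at most $2k$, so a sufficiently large cluster contains a simple path $v_0,\dots,v_m$. Apply the construction to this path, and put $i_t=f_{v_t}(z_N)-\min_u f_{v_u}(z_N)$. By (3), these positions form an $m$-ladder for large $N$. QED

**Proof of Proposition 3.** A total trace $\mathbf T$ is a model of $\Gamma(\psi)$ exactly when it satisfies $\psi$ and contains every $a_p$ everywhere. Fix such a trace. For $\mathbf H$ below $\mathbf T$, let $A_p=\{i\mid a_p\in H_i\}$.

The pair $\langle\mathbf H,\mathbf T\rangle$ is a model exactly when $\mathbf H$ agrees with $\mathbf T$ on $\mathcal A$ and each $A_p$ is *closed*, meaning that it contains every position at which $\beta_p$ holds. The truth of $\beta_p$ then depends only on $\mathbf T$ and $A_p$, and it is monotone in $A_p$. It therefore suffices to show that $[0..\lambda)$ is the only closed set for $p$ if and only if all occurrences of $p$ are honest. By symmetry, let $p=p_{-j,l}$ and $n=n_j$.

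For $i<\lambda$ and $A_p=[0..i)$, the body $\beta_p$ holds at $i$ exactly when

$$\text{for every }y\in[i..i+n)\text{ with }y<\lambda\text{ and }p\in T_y,\text{ the literal }l\text{ holds at some }y'\ge0\text{ with }y-n\le y'<i.\tag{4}$$

If all occurrences are honest, then $y'=y-n$ witnesses (4) for every $i$. By monotonicity, a closed set containing $[0..i)$ contains $i$. By induction, it contains all positions.

Now suppose that the occurrence at $y$ is dishonest. If $y<n$, then (4) fails for $i=0$. If $y\ge n$, then it fails for $i=y-n+1$, because the only candidate is $y'=y-n$. For this $i$, the proper subset $A_p=[0..i)$ is closed: the body fails at $i$ by (4), and it fails after $i$ because of the conjunct $\widehat\bullet a_p$. QED

**Counter machines.** Both reductions use deterministic two-counter machines started in state $q_0$ with zero counters. For each nonhalting state $q$ and each outcome of the two zero tests, a transition specifies a state $q'$ and increments $d_1,d_2\in\{-1,0,1\}$. A zero counter is never decremented.

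Halting is undecidable (Minsky 1967). It remains so under the promise that a nonhalting run has unbounded counters: add a step counter, and reduce to two counters again by Minsky's prime-power encoding.

We use the states and $c_1,c_2$ as atoms. Position $i$ *encodes* the configuration $(q,v_1,v_2)$ if $q\in T_i$ and, for $r=1,2$, the first occurrence of $c_r$ at or after $i$ is at $i+v_r$. The *guard* $g$ of a transition is the conjunction of its source state with $c_r$ for each counter tested zero and $\neg c_r$ for each counter tested positive.

**Proof of Theorem 1.** Decidability follows from Proposition 1 and testability.

Suppose that $B$ is not separately bounded. By (1), there is an index $j$ such that $n=n_j$ and $\lambda/n$ are simultaneously arbitrarily large on $B$. Put $x=x_j$ and $w=n+2$. Define $\Diamond_{x+0}=\Diamond_x$ and $\Diamond_{x+e+1}p=p\vee\circ\Diamond_{x+e}p$. For $d\in\{-1,0,1\}$, let

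$$\mathit{nxt}_d(p)=\circ(\neg\Diamond_{x+d+1}p\wedge\Diamond_{x+d+2}p).$$

On total traces, this says that the next occurrence of $p$ strictly after the current position is at distance $w+d$. Let $\varphi$ be the conjunction of $q_0\wedge c_1\wedge c_2$ and, for each transition,

$$\square\Bigl(g\to\mathit{nxt}_0(q')\wedge\bigwedge_{r=1,2}\bigl(\neg c_r\ \mathsf U_x\ (c_r\wedge\mathit{nxt}_{d_r}(c_r))\bigr)\Bigr).$$

If $\varphi$ has a model, it has a total one by persistence. Position $0$ encodes the initial configuration. Suppose $tw$ encodes a nonhalting configuration $(q,v_1,v_2)$. The bounded until gives $v_r<n$, and the next $c_r$ after $tw+v_r$ is at $(t+1)w+v_r+d_r$. Thus $(t+1)w$ exists and encodes the successor configuration. Since the trace is finite, the machine halts.

Conversely, suppose it halts after $m$ steps. Choose a setting in $B$ with $n>m$ and $\lambda\ge(m+1)w$. Encode configuration $t$ at position $tw$ for $t\le m$, and make nothing else true. This is a total model of $\varphi$. Hence $\varphi$ entails $\bot$ over $B$ exactly when the machine does not halt. QED

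**Proof of Theorem 2.** In $\mathfrak A(z)$, the relation $0\le y-i<n_j$ is defined by "$i\le y$ and no $w\le y$ satisfies $E_j(i,w)$". Satisfaction is therefore first-order definable from set variables for the atoms in $\mathbf H$ and $\mathbf T$. So the existence of a stable model is expressed by an MSO sentence independent of $z$. Decidability follows from Proposition 2 and testability.

For undecidability, introduce claims $p_{\delta,l}$ for all directions $\delta$, where $l$ ranges over the states and $c_1,\neg c_1,c_2,\neg c_2$. Define

$$\begin{aligned}K^r_{\delta,0}&=(\neg c_r\wedge p_{\delta,\neg c_r})\ \mathsf U\ (c_r\wedge p_{\delta,c_r}),\\K^r_{\delta,1}&=p_{\delta,\neg c_r}\wedge\bigl((\neg c_r\wedge\circ p_{\delta,\neg c_r})\ \mathsf U\ (c_r\wedge\circ p_{\delta,c_r})\bigr),\\K^r_{\delta,-1}&=(\circ\neg c_r\wedge p_{\delta,\neg c_r})\ \mathsf U\ (\circ c_r\wedge p_{\delta,c_r}).\end{aligned}$$

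Suppose that, in a total trace, the first $c_r$ at or after $i$ is at $i+v$, and that $v+d\ge0$. Then $K^r_{\delta,d}$ holds at $i$ exactly when $p_{\delta,\neg c_r}$ holds throughout $[i..i+v+d)$ and $p_{\delta,c_r}$ holds at $i+v+d$.

Let $\psi$ be the conjunction of $\Diamond(q_0\wedge c_1\wedge c_2)$ and, for each transition,

$$\square\Bigl(g\to\bigvee_\delta\bigl(p_{\delta,q'}\wedge K^1_{\delta,d_1}\wedge K^2_{\delta,d_2}\bigr)\Bigr).$$

In an honest total model of $\psi$, some position encodes the initial configuration. If $i$ encodes a nonhalting configuration, then $i+n_\delta$ encodes its successor for some $\delta$. Hence all counter values of the run are less than $\lambda$, and by the promise the machine halts.

Conversely, suppose it halts after $m$ steps, so that all counter values are at most $m$. If $B$ is not jointly bounded, Lemma 3 gives a setting in $B$ with an $m$-ladder $i_0,\dots,i_m$. Encode configuration $t$ at $i_t$, using one occurrence each of its state, $c_1$ and $c_2$.

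For $t<m$, choose $\delta$ with $i_{t+1}=i_t+n_\delta$, and let $(q',v'_1,v'_2)$ be the next configuration. Put $p_{\delta,q'}$ at $i_t$, put $p_{\delta,\neg c_r}$ throughout $[i_t..i_t+v'_r)$, and put $p_{\delta,c_r}$ at $i_t+v'_r$. Make nothing else true. Since the blocks are disjoint, this trace is honest and satisfies $\psi$.

By Proposition 3, $\Gamma(\psi)$ has a stable model under some setting in $B$ exactly when the machine halts. QED

**Proof of Corollary 1.** The regime is Presburger-definable, and it is separately bounded by (1). It contains the regular sequence $(2N^2,N^2,N^2+N)$. After one fold, the minimum of its limit is represented by values $N$ and the remaining length by values $N^2$. Every multiple of the former class is smaller than the latter, and later minima are no larger. So the limit has infinite depth, and $B$ is not jointly bounded by Lemma 2. Apply Theorems 1 and 2. QED

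**Proof of Corollary 2.** The new operators are first-order definable from the $E_j$. Both the existence of a stable model and the failure of entailment are thus expressible in MSO, and Proposition 2 applies. The lower bound for $\mathrm{Con}(B)$ is inherited.

For $\mathrm{Ent}(B)$, conjoin the formula $\psi$ from the proof of Theorem 2 with all formulas $\square(p_{+j,l}\to\circ^{x_j}l)$ and $\square(p_{-j,l}\to\bullet^{x_j}l)$. By persistence, the result has a model exactly when $\psi$ has an honest total model. QED

**Proof of Theorem 3.** Suppose first that $b+P$ is not jointly bounded. Choose a regular sequence $z_N=b+u_N$ with $u_N\in P$ whose rank tends to infinity. Its limit has a cluster with more than $2^M$ elements. Represent this cluster by forms as in the proof of Lemma 3. Subtracting $b$ changes the value of each form by a constant, so (3) also holds at $u_N$. For large $N$, the values of the forms at $u_N$ are therefore a cluster of $u_N$ with more than $2^M$ elements. Lemma 1 gives $h(u_N)>M$.

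Conversely, let $u\in P$ satisfy $h(u)\ge M$. By Lemma 1 and passage to a connected subset, $u$ has a cluster with exactly $M+1$ elements. Translate it to contain $0$. Using a spanning tree, write its elements as

$$f_0(u)<f_1(u)<\dots<f_M(u),$$

where the $f_t$ are forms and neighbours in the tree differ by some $\pm n_j$.

The form $g=\lambda-(f_M-f_0)$ is positive at $u$, hence at some period $p$. Thus $f_M(p)-f_0(p)<\lambda(p)\le M$. The $M+1$ integers $f_0(p),\dots,f_M(p)$ therefore cannot be strictly increasing.

Move along the segment from $u$ to $p$ until two consecutive forms $f_i,f_{i+1}$ first take the same value. The point reached is a rational convex combination of $u$ and $p$, so a positive multiple $u'$ of it lies in $P$. With $d=f_{i+1}-f_i$, we have

$$f_0(u')\le\dots\le f_M(u'),\qquad g(u')>0,\qquad d(u')=0<d(u).$$

The sequence $z_N=b+N^2u'+Nu$ lies in $b+P$ and is regular. In its limit, $\bar f_0<\dots<\bar f_M$ and $0<m\bar d<\bar g$ for every $m\ge1$. Consider

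$$V_m=\{\bar f_t+a\bar d\mid 0\le t\le M,\ 0\le a\le m\}.$$

For each fixed $a$, these elements are connected along the spanning tree. The sets for $a$ and $a+1$ share the element $\bar f_{i+1}+a\bar d$. The diameter of $V_m$ is $\bar f_M-\bar f_0+m\bar d<\bar\lambda$. Thus $V_m$ is a cluster with more than $m$ elements. By Lemmas 1 and 2, the rank is unbounded on $b+P$.

For a given $M$, the condition "$h(u)<M$ for every $u\in P$" is a Presburger sentence, obtained by writing out $M$ folds. A finite union is jointly bounded exactly when each of its parts is. Separate boundedness is tested by applying the same procedure to each projection onto $(\lambda,n_j)$. The last assertion now follows from Theorems 1 and 2. QED

**Proof of Theorem 4.** Since $\lambda/n_j\le1/\alpha_j$, the regime is separately bounded. For every form $f$, extended linearly to real arguments, we have $f(z)=\lambda f(1,\alpha)+O(1)$ on $B_\alpha$. Along any regular sequence with $\lambda\to\infty$, the map $\bar f\mapsto f(1,\alpha)$ is therefore an embedding of ordered groups. It sends the limit to $(1,\{\alpha_1,\dots,\alpha_k\})$. By Lemma 2 and $\rho(z)\le\lambda$, the regime is jointly bounded exactly when this system has finite depth. It remains to prove testability.

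Choose computable reals $\xi_1,\dots,\xi_m$ such that $1,\xi_1,\dots,\xi_m$ are linearly independent over $\mathbb Q$ and

$$\alpha_j=r_j+\sum_i a_{ji}\xi_i,\qquad r_j\in\mathbb Q,\quad a_{ji}\in\mathbb Z.$$

Suitable rational multiples of some of the $\alpha_j$ will do. These finitely many coefficients are built into the algorithm. Let $D$ be a common denominator of the $r_j$.

By quantifier elimination, the given Presburger formula is a Boolean combination of inequalities $f(z)\ge c$ and congruences modulo a common integer $q$. Fix a residue $e$ of $\lambda$ modulo $qD$. Let $y_i$ be the remainder of $\xi_i\lambda$ modulo $q$, so that $y\in[0,q)^m$, and put $\gamma_j(y)=r_je+\sum_i a_{ji}y_i$. Then $\alpha_j\lambda-\gamma_j(y)\in q\mathbb Z$. Consequently,

$$n_j\equiv\lceil\gamma_j(y)\rceil\pmod q,\qquad n_j-\alpha_j\lambda=\lceil\gamma_j(y)\rceil-\gamma_j(y).$$

So every congruence, and every inequality with $f(1,\alpha)=0$, depends only on $y$. We can decide whether $f(1,\alpha)=0$ from the stored coefficients. Every other inequality has a computable constant truth value above a computable threshold on $\lambda$.

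Above all these thresholds, the formula therefore holds exactly when $y$ belongs to a set $R_e\subseteq[0,q)^m$. Each $\lceil\gamma_j(y)\rceil$ takes finitely many values, so $R_e$ is a computable Boolean combination of rational half-spaces.

Kronecker's theorem states that the positive multiples of a real vector are dense modulo $1$ if its coordinates and $1$ are linearly independent over $\mathbb Q$. Applied to $(D\xi_1,\dots,D\xi_m)$, it shows that the points $y$ obtained from large $\lambda$ in the residue class are dense in $[0,q)^m$. By linear independence, none of them lies on a rational affine hyperplane. Hence one of them lies in $R_e$ exactly when $R_e$ has nonempty interior, which is decidable by linear programming. For $m=0$, the test is simply whether $R_e$ is nonempty.

The finitely many smaller lengths are checked directly. Their ceilings are computable because each $\alpha_j$ is either a known rational or a computable irrational. QED

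**Proof of Corollary 3.** We apply Theorem 4.

1. All $\alpha_j$ are integer multiples of some $\varepsilon>0$. Folding preserves this property and decreases $L$ by at least $\varepsilon$. The depth is therefore finite.

2. By part 1, we may assume that the ratio is irrational. A fold sends $(L,\{s,t\})$, with $s<t$, to $(L-s,\{s,t-s\})$. The ratio stays irrational, and $L-s-t$ keeps the value $1-\alpha_1-\alpha_2$. If this value is nonnegative, then $s<L$ at every stage, so the depth is infinite. Suppose it is negative. In an infinite run, both entries would tend to zero, as in Euclid's algorithm on incommensurable numbers. Then $L$ would become negative, which is impossible.

3. Describe a system by $L$ and its *overlaps* $L-t$, for $t\in S$ with $t<L$. Elements with $t\ge L$ keep this property under folding and can be ignored. If $w$ is the largest overlap, a fold replaces $L$ by $w$ and replaces the overlap $w$ by $2w-L$, deleting it if this is not positive. The other overlaps are unchanged.

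   Let $L=1$, and let the overlaps be $\{\theta^j\mid j\in J\}$ for a nonempty $J\subseteq\{1,\dots,k\}$. If $1\in J$, we use the identity $2\theta-1=\theta^{k+1}$. After a fold and rescaling to $L=1$, the set $J$ is shifted cyclically by $j\mapsto j-1$ and $1\mapsto k$. If $e=\min J\ge2$, then $2\theta^e<\theta+\theta^2\le1$. After a fold and rescaling, $J$ becomes $\{j-e\mid j\in J,\ j>e\}$, which has one element fewer.

   The full set $J$ is thus reproduced forever. A proper nonempty subset loses an element after finitely many shifts, and so eventually becomes empty. QED

## References

Alur, R., Etessami, K., La Torre, S., and Peled, D. 2001. Parametric temporal logic for "model measuring". *ACM Transactions on Computational Logic 2*, 3, 388–407.

Alur, R., Feder, T., and Henzinger, T. 1996. The benefits of relaxing punctuality. *Journal of the ACM 43*, 1, 116–146.

Alur, R., Henzinger, T., and Vardi, M. 1993. Parametric real-time reasoning. In *Proceedings of STOC'93*, 592–601.

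André, É. 2019. What's decidable about parametric timed automata? arXiv:1907.01721.

Becker, A., Cabalar, P., Diéguez, M., Hahn, S., Romero, J., and Schaub, T. 2026. Implementing metric temporal answer set programming. arXiv:2601.20735.

Becker, A., Cabalar, P., Diéguez, M., Schaub, T., and Schuhmann, A. 2023. Metric temporal equilibrium logic over timed traces. arXiv:2304.14778.

Bednarczyk, B. and Michaliszyn, J. 2020. "Most of" leads to undecidability: Failure of adding frequencies to LTL. arXiv:2007.01233.

Berthé, V., Jamet, D., Jolivet, T., and Provençal, X. 2013. Critical connectedness of thin arithmetical discrete planes. arXiv:1312.7820.

Bozzelli, L. and Pearce, D. 2015. On the complexity of temporal equilibrium logic. In *Proceedings of LICS'15*, 645–656.

Büchi, J. R. 1960. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik 6*, 66–92.

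Cabalar, P., Diéguez, M., Schaub, T., and Schuhmann, A. 2020. Towards metric temporal answer set programming. arXiv:2008.02038.

Cabalar, P., Kaminski, R., Morkisch, P., and Schaub, T. 2019. telingo = ASP + time. In *Proceedings of LPNMR'19*, 256–269.

Diéguez, M., Hahn, S., Schaub, T., and Stéphan, I. 2026. Reducing arbitrary metric temporal formulas into logic programs under answer set semantics. arXiv:2605.30618.

Fine, N. and Wilf, H. 1965. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society 16*, 109–114.

Fischer, E. and Makowsky, J. 2004. On spectra of sentences of monadic second order logic with counting. *Journal of Symbolic Logic 69*, 3, 617–640.

Ginsburg, S. and Spanier, E. 1966. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics 16*, 285–296.

Makowsky, J. 2004. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic 126*, 159–213.

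Meester, R. and Nowicki, T. 1989. Infinite clusters and critical values in two-dimensional circle percolation. *Israel Journal of Mathematics 68*, 63–81.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Ouaknine, J., Rabinovich, A., and Worrell, J. 2009. Time-bounded verification. In *Proceedings of CONCUR'09*, 496–510.

Seese, D. 1991. The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic 53*, 169–195.

Tijdeman, R. and Zamboni, L. 2003. Fine and Wilf words for any periods. *Indagationes Mathematicae 14*, 135–147.
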